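# REJECTED STEPS CAN DESTROY THE SUPERLINEAR CONVERGENCE OF TRUST REGION METHODS WITH TRUNCATED CONJUGATE GRADIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a quasi-Newton trust region method the conjugate gradient curve can be reused after a rejected step, provided that the approximate Hessian is left unchanged. We show by two constructions that this saving can destroy the superlinear convergence proved by Steihaug. The first uses the PSB update, tolerances bounded by a power of the gradient norm, and a class of radius rules that includes doubling and quartering. For a family of functions of three variables with a prescribed ratio of extreme Hessian eigenvalues, the convergence is only linear from an open set of starting points, radii and indefinite matrices. The second needs no negative curvature. For every pair of expansion and contraction factors there are a strictly convex quadratic and special starting data, with a positive definite matrix, for which the BFGS, DFP, SR1 and PSB methods all converge only linearly. With BFGS and the same data, dogleg steps and exact steps converge superlinearly.

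**Key words.** trust regions, truncated conjugate gradients, secant updates, rejected steps, superlinear convergence

## 1. Introduction.

A quasi-Newton trust region method minimizes a smooth function $f:\mathbb R^n\to\mathbb R$, with gradient $g$, by solving approximately the problems

$$
\min\{\varphi_k(p)=g(x_k)^Tp+\tfrac12p^TB_kp:\ \|p\|\le\Delta_k\}. \tag{1.1}
$$

Steihaug [10] takes the step $p_k$ from the piecewise linear curve through the conjugate gradient iterates. He shows that this method shares the convergence properties of the dogleg method [7]. In particular, convergence to a minimizer with positive definite Hessian is superlinear if the residual tolerances tend to zero and the Dennis–Moré condition [4]

$$
\frac{\|B_kp_k+g(x_k)-g(x_k+p_k)\|}{\|p_k\|}\to0 \tag{1.2}
$$

holds [10, Thm. 4.2].

Condition (1.2) concerns all steps, including the rejected ones, and these can be treated in two ways [10, § 3]. One may evaluate the gradient at the rejected point and update the matrix. Alternatively, one may keep the matrix and retreat along the curve already computed, which saves a gradient and a conjugate gradient run. In the second case a secant update can be expected to give (1.2) for the accepted steps only. It is natural to ask whether this is enough.

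Powell [8] assumes (1.2) for all steps. Byrd, Khalfan and Schnabel [2] obtain their rate for the SR1 method by updating after rejected steps as well. Nocedal and Wright [6, § 6.2] recommend such updates, with the heuristic argument that repeated rejections might otherwise prevent fast convergence. We have not found an example in the literature in which this happens. The cycling example of Yuan [11] concerns a different matter, namely nonstationary limit points. The asymptotic behavior of radius rules has recently been studied in [9].

In this paper we show that Steihaug's theorem cannot be improved by restricting (1.2) to the accepted steps, whatever constant factors are used to change the radius. In our examples the accepted steps lie, exactly or asymptotically, in a subspace on which the model is correct. The longer trial steps leave this subspace and are rejected, so the error in the model is never corrected. The zigzag motion in the examples is modelled on that found by Akaike [1] and Forsythe [5] for steepest descent and restarted conjugate gradients.

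In § 2 we state the algorithm. In § 3 we obtain linear convergence from an open set of starting data. In § 4 we treat positive definite matrices and arbitrary radius factors. In the last section we show that dogleg and exact steps avoid the failure of § 4, and we give a remedy for it.

## 2. The basic algorithm.

All norms are Euclidean unless stated otherwise. Given $B$, $g$, $\Delta$ and $\xi$, let $q_0=0,q_1,q_2,\dots$ be the conjugate gradient iterates for $Bq=-g$, with directions $d_i$ and residuals $r_i=g+Bq_i$. At stage $i$ the tests of [10, § 2] are applied in the following order.

- T.1. If $d_i^TBd_i\le0$, move from $q_i$ along $d_i$ to the boundary and terminate.
- T.2. If $\|q_{i+1}\|\ge\Delta$, return the point of norm $\Delta$ between $q_i$ and $q_{i+1}$.
- T.3. If $\|r_{i+1}\|\le\xi\|g\|$, return $q_{i+1}$.

The norm is strictly increasing along the curve [10, Thm. 2.1]. As long as the curvatures are positive, the directions are $B$-conjugate, $r_i$ is orthogonal to $g,\dots,B^{i-1}g$, and $r_i=R_i(B)g$, where $R_i$ has degree $i$, has positive zeros, and satisfies $R_i(0)=1$. If $Q$ is orthogonal and commutes with $B$, and $\sigma>0$, then replacing $(g,\Delta)$ by $(\sigma Qg,\sigma\Delta)$ replaces the step $p$ by $\sigma Qp$.

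Let $0\le\alpha_2<\alpha_1<1$ and $0<\delta<1<\gamma$. The algorithm is:

Step 1: Given $x_0$, $B_0$ and $\Delta_0$, set $k=0$.

Step 2: Compute $p_k$ as above with tolerance $\xi_k$, and set
$$\rho_k=\frac{f(x_k)-f(x_k+p_k)}{-\varphi_k(p_k)}.$$

Step 3: If $\rho_k>\alpha_2$, set $x_{k+1}=x_k+p_k$ and update $B_k$ with $s=p_k$, $y=g(x_{k+1})-g(x_k)$. Otherwise set $x_{k+1}=x_k$ and $B_{k+1}=B_k$.

Step 4: Set
$$
\Delta_{k+1}=\begin{cases}\gamma\|p_k\|&\text{if }\rho_k\ge\alpha_1,\\ \delta\|p_k\|&\text{otherwise.}\end{cases} \tag{2.1}
$$
Increase $k$ and continue with Step 2.

This is an instance of the framework in [10, § 3]. After a rejection we take the point of the curve itself, and not the optional chord described in [10, § 2]. A fixed upper bound on the radius would play no part, since the examples can be placed arbitrarily close to the minimizer. Every step in the examples is on the boundary and has either $\rho_k<0$ or $\rho_k$ as close to $1$ as we please. Hence they also apply to the common variants of (2.1) that multiply $\Delta_k$, or that keep the radius for intermediate values of $\rho_k$.

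## 3. Linear convergence from an open set.

In this section we use the Powell symmetric Broyden (PSB) update [7], which is the least change secant update in the Frobenius norm:

$$
B_+=B+\frac{(y-Bs)s^T+s(y-Bs)^T}{s^Ts}-\frac{s^T(y-Bs)}{(s^Ts)^2}ss^T.
$$

If $y=Hs$, then $B_+-H=P(B-H)P$, where $P$ is the orthogonal projector on $s^\perp$.

**THEOREM 3.1.** *Assume $\delta(\gamma+\sqrt2)\le1$ and $0<\nu\le1$. Let*

$$
\sigma=\gamma\delta,\qquad \kappa=\frac{1+\sigma}{1-\sigma},\qquad 1<h<\frac{1-\sigma^{1+\nu}}{1-\sigma}.
$$

*Let $f:\mathbb R^3\to\mathbb R$ have a Lipschitz continuous Hessian near a stationary point $x^*$, where the Hessian is $H=\operatorname{diag}(1,\kappa,h)$. Suppose that the PSB update is used, and that $0\le\xi_k\le\bar\xi\|g(x_k)\|^\nu$ for a fixed $\bar\xi$.*

*Then there is a nonempty open set of data $(x_0,B_0,\Delta_0)$, with $B_0$ symmetric and indefinite, for which the steps are alternately rejected and accepted, $x_k\to x^*$, the matrices $B_k$ converge, and (1.2) holds along the accepted steps, but*

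$$
\lim_{k\to\infty}\frac{\|x_{k+2}-x^*\|}{\|x_k-x^*\|}=\sigma. \tag{3.1}
$$

For example, the theorem covers $\gamma=2$, $\delta=\frac14$, $\xi_k=\min\{\frac12,\|g(x_k)\|^{1/2}\}$ and $H=\operatorname{diag}(1,3,\frac54)$.

Before proving it, we study the recursion that the algorithm will be shown to follow. Take $x^*=0$ and put

$$
\theta=\frac{1-(1-\sigma)h}{\sigma},\qquad\text{so that}\qquad \sigma\le\sigma^\nu<\theta<1.
$$

Let $H_0=\operatorname{diag}(1,\kappa)$, and let $Q$ denote the reflection of the second coordinate, in two or three variables. We describe a triple $(x,B,\Delta)$, with $g=g(x)$ and $\hat g=g/\|g\|$, by

$$
\hat g=\begin{pmatrix}\sqrt{1-c^2}\,v\\ c\end{pmatrix},\quad v=\begin{pmatrix}\cos\psi\\ \sin\psi\end{pmatrix},\quad B-H=\begin{pmatrix}F&c\zeta\\ c\zeta^T&b\end{pmatrix},\quad \tau=\frac{\delta\Delta}{\|g\|},\quad \omega=\frac{\|g\|^\nu}{|c|},
$$

where $c\ne0$. Define

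$$
\mu(\psi)=-\frac{\big((1+\theta)\cos\psi,\ (1-\theta)\sin\psi\big)^T}{\theta(\theta+\cos2\psi)},\qquad
U=(\psi,b),\qquad Y=\big(c,\ \tau-1+\sigma,\ F,\ \zeta-b\mu(\psi)\big).
$$

Fix $U^0=(\psi^0,b^0)$ with $0<\psi^0<\pi/4$, $\cos2\psi^0<\sigma$ and $\beta:=h+b^0<0$.

A *round* consists of taking the step $-\tau g$, updating $B$, multiplying $\Delta$ by $\sigma$, and reflecting the coordinates by $Q$. The reflection changes neither $H$ nor the Lipschitz constant of the Hessian.

**LEMMA 3.2.** *Let a neighborhood of $(U,Y,\omega)=(U^0,0,0)$ be given. If the initial values are sufficiently close to this point, then all rounds stay in the neighborhood, $Y\to0$, $\omega\to0$, and $U$ converges.*

*Proof.* Suppose first that $f$ is quadratic. With $N=\|(I-\tau H)\hat g\|$ and $P=I-\hat g\hat g^T$, a round gives

$$
\hat g_+=\frac{Q(I-\tau H)\hat g}{N},\qquad \tau_+=\frac{\sigma\tau}{N},\qquad B_+-H=QP(B-H)PQ, \tag{3.2}
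$$

and $\|g_+\|=N\|g\|$. We have $c_+=c(1-\tau h)/N$, and the off-diagonal block of $B_+-H$ is an odd function of $c$. Hence the map $(U,Y)\mapsto(U_+,Y_+)$ extends smoothly to $c=0$. Put $P_v=I-vv^T$. Apart from terms of order $c^2$,

$$
b_+=b,\qquad F_+=QP_vFP_vQ,\qquad \zeta_+=\frac{N}{1-\tau h}\,Q\big(P_v(\zeta-Fv)-bv\big).
$$

For $\tau=1-\sigma$ we have $Q(I-\tau H_0)=\sigma I$, and substitution shows that $\theta Q\mu=P_v\mu-v$. Thus every point $(U,0)$ near $(U^0,0)$ is fixed.

At such a point the derivative of $Y_+$ with respect to $Y$ is block triangular. Its diagonal blocks are

$$
\theta,\qquad \frac{\cos2\psi}{\sigma},\qquad F\mapsto QP_vFP_vQ,\qquad \theta^{-1}QP_v.
$$

The second block comes from differentiating $\sigma\tau/N$, where $N^2=(1-\tau)^2\cos^2\psi+(1-\kappa\tau)^2\sin^2\psi$. The matrix $QP_v$ has eigenvalues $0$ and $-\cos2\psi$. Therefore the derivative has spectral radius less than one at $U^0$, and it is a contraction in a suitable norm $|\cdot|$.

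For general $f$, the quantities in (3.2) and the ratio $\|g_+\|/\|g\|$ change by $O(\|g\|)=O(\omega|c|)$. This changes $U_+$, $Y_+$ and $c_+/c$ by $O(\omega)$. Since $\sigma^\nu/\theta<1$, there are $\lambda<1$ and $C$ such that, near $(U^0,0,0)$,

$$
|Y_+|\le\lambda|Y|+C\omega,\qquad \omega_+\le\lambda\omega,\qquad \|U_+-U\|\le C(|Y|+\omega).
$$

By induction, $|Y|$ and $\omega$ decrease at a geometric rate, and the total change in $U$ is bounded by a constant times their initial values. Q.E.D.

*Proof of Theorem 3.1.* We show that near $(U^0,0,0)$ two iterations of the algorithm make up one round. Below, $o(1)$ denotes a quantity that can be made small by shrinking the neighborhood. Vectors and radii are measured in units of $\|g\|$, and function values in units of $\|g\|^2$.

Consider the first iteration. At the central point we have $B=\operatorname{diag}(1,\kappa,\beta)$, $g=(v,0)$ and $\Delta=(1-\sigma)/\delta\ge\sqrt2$. There the first two curvatures are positive, $r_1\ne0$, and $q_2=-H^{-1}g$ has norm at most one. By continuity, and since $\xi_k=o(1)$, the method reaches $q_2=-H^{-1}g+o(1)$ inside the region.

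We next show that T.3 does not accept $q_2$. Let $z$ be a unit eigenvector for the negative eigenvalue of $B$. The zeros of $R_2$ are positive, so $\|r_2\|\ge|z^Tg|$. The eigenvalue equation shows that $z$ is parallel to

$$\big(-c[(H_0-\beta I)^{-1}\zeta+o(1)],\ 1\big).$$

Hence $|z^Tg|=|c|\,(|\Gamma|+o(1))$, where

$$
\Gamma=1+(h-\beta)\,\mu^T(H_0-\beta I)^{-1}v
$$

is evaluated at $\psi=\psi^0$. Both components of $\mu$ are negative, and $(h-\beta)/(1-\beta)>1$. Thus

$$
\Gamma<1-\frac{(1+\theta)\cos^2\psi}{\theta(\theta+\cos2\psi)}=-\frac{(1-\theta)(\theta+\cos^2\psi)}{\theta(\theta+\cos2\psi)}<0.
$$

Since $\xi_k\le\bar\xi\omega|c|$, we have $\|r_2\|>\xi_k$ when $\omega$ is small.

The direction $d_2$ is therefore nonzero. It is $B$-conjugate to $d_0$ and $d_1$, so its normalization is within $o(1)$ of $(0,0,\pm1)$. Its curvature is negative, and T.1 gives a step $p$ with

$$
f(x+p)-f(0)=\tfrac12h\big(\Delta^2-\|H^{-1}g\|^2\big)+o(1)\ge\tfrac12h+o(1).
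$$

On the other hand, $f(x)-f(0)\le\frac12+o(1)$. Since $h>1$, the step increases $f$ and is rejected.

In the second iteration the radius is $\tau=2/(1+\kappa)+o(1)$, while

$$
\|q_1\|=\frac1{\cos^2\psi^0+\kappa\sin^2\psi^0}+o(1).
$$

Since $\psi^0<\pi/4$, the radius is smaller than $\|q_1\|$, and T.2 gives $p=-\tau g$. We have $(B-H)p=o(1)$, so $\rho=1+o(1)$. The step is accepted, and the new radius is $\gamma\delta\Delta$. This completes one round.

The initial conditions required in Lemma 3.2 define an open set. It is nonempty, since we may first choose $c\ne0$ small and then $\|g\|$ small. From $Y\to0$ we obtain $\|g_+\|/\|g\|\to\sigma$, the convergence of $B_k$, and (1.2) along the accepted steps. The direction of $g$ converges up to reflection, and (3.1) follows. Q.E.D.

In this example the quasi-Newton step is asymptotically exact, and it lies inside the region at every rejected iteration. It is the negative curvature rule that carries the method past it.

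## 4. Positive definite matrices.

We call an update *conservative* if it leaves $B$ unchanged whenever $Bs=y$. The BFGS, DFP and PSB updates are conservative, and so is SR1 with the usual convention.

**THEOREM 4.1.** *Let the constants in § 2 be arbitrary, and let $\xi<1$. There exist a dimension $n$, positive definite matrices $H$ and $B_0$, a point $x_0\ne0$, a radius $\Delta_0$, an integer $N\ge1$ and $0<\sigma<1$ with the following property. For $f(x)=\frac12x^THx$, every conservative update and all tolerances $\xi_k\le\xi$, the algorithm gives*

$$
B_k=B_0,\qquad \|x_{k+N}\|=\sigma\|x_k\|,\qquad k\ge0.
$$

*The quotient in (1.2) is zero at every accepted step, and $x_k-B_k^{-1}g(x_k)$ is the minimizer for every $k$.*

We first show the mechanism in a special case with $n=3$. Let $\gamma=2$, $\delta=\frac25$, $Q=\operatorname{diag}(1,-1,1)$, and

$$
B=\operatorname{diag}(1,17,34),\qquad x_0=(136,10,3)^T,\qquad w=(3,0,-136)^T,\qquad H=B+Mww^T.
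$$

Then $w^Tx_0=0$ and $g=Hx_0=34(4,5,3)^T$. The step $p=-(35I-B)g/170$ satisfies

$$x_0+p=\tfrac45Qx_0,\qquad w^Tp=0.$$

Its residual $r=\frac45Qg$ is orthogonal to $g$, so $p=q_1+t(q_2-q_1)$ for some $t$. The polynomial $1-\lambda(35-\lambda)/170$ has a positive leading coefficient, so $t>0$. Further, $r^TBg=(1-t)r_1^TBg$, and both inner products are negative, so $t<1$. Thus $p$ lies on the curve.

Take $\Delta_0=\frac52\|p\|$, which is less than $\|x_0\|$, and let the tolerances be smaller than $\|r_1\|/\|g\|$ and $\|r_2\|/\|g\|$. Since $w^Tq_1\ne0$, no point of the curve strictly between $p$ and its end point $q_3=-x_0$ is orthogonal to $w$. Hence the first step is rejected if $M$ is large. The second step is $p$, and it has $\rho=1$ and $Hp=Bp$. We arrive at $(\frac45Qx_0,B,\frac45\Delta_0)$, and the process repeats.

For general factors we need a longer cycle. We first prescribe the lengths $\ell_l$ of the accepted steps. Fix an integer $a_0>\gamma/\delta^2$, and let $m$ be a large integer such that $a=m+a_0$ is odd.

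- For $0\le l\le m$, put $\ell_l=\gamma^{l-m}$.
- For $m\le l<a-1$, put $\ell_{l+1}=\gamma\delta^b\ell_l$, with the least integer $b\ge0$ that gives $\ell_{l+1}\le1$.
- Put $\ell_a=\gamma\delta^b\ell_{a-1}$, with the least integer $b\ge0$ that gives $\ell_a<\ell_0$.

Then $\delta<\ell_l\le1$ for $m\le l<a$, and $\sigma:=\ell_a/\ell_0$ lies in $[\delta,1)$. Extend the sequence by $\ell_{l+a}=\sigma\ell_l$, and define

$$
u_l=\sum_{i\ge l}\ell_i,\qquad t_l=\frac{\ell_lu_0}{u_l},\qquad P_l(z)=\prod_{i<l}(1-t_iz).
$$

For $0\le l\le a$ we have

$$
u_l\ge\sigma u_0\ge a_0\delta^2>\gamma. \tag{4.1}
$$

Further, $t_l\ge\ell_l$, and $t_l=\ell_l(1+O(\ell_l))$ for $l<m$, uniformly in $m$.

The next lemma provides the eigenvalues that will cause the rejections.

**LEMMA 4.2.** *If $m$ is sufficiently large, there are sets $S_+$ and $S_-$ of positive simple roots of $P_a=\sigma$ and $P_a=-\sigma$, respectively, such that for each $0\le j<a$ the $a+1$ vectors*

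$$
E_l=\big(P_l|_{S_+},\ (-1)^lP_l|_{S_-}\big),\quad 0\le l<a,\qquad G_j=\big(0,\ P_j|_{S_-}\big)
$$

*are linearly independent.*

*Proof.* We first locate the roots. Choose $k_0$, independent of $m$, so that $\gamma^{-s}\le t_{m-s}\le\gamma^{1/4-s}$ for $k_0<s\le m$. Consider the circle $|z|=\gamma^{k+1/2}$, where $k_0\le k\le m$. The product of the first $m$ factors of $P_a$ has modulus at least

$$
\prod_{i\ge0}\min\{1,\gamma^{i+1/2}-1\}\ \prod_{i\ge1}(1-\gamma^{3/4-i})>0,
$$

and each remaining factor has modulus at least $\delta\gamma^{k_0}-1$. Increasing $k_0$ if necessary, we obtain $|P_a|>1$ on all these circles, and $P_a$ has $a_0+k$ zeros inside the $k$th.

By Rouché's theorem, each of $P_a\mp\sigma$ has exactly one zero between consecutive circles. This zero is simple and real. It is positive, since $P_a>1$ on the negative axis. Let $S_\pm$ consist of these zeros. The remaining $K=a_0+k_0$ zeros lie in $|z|<R=\gamma^{k_0+1/2}$. Let $D_\pm$ be the monic polynomials with these remaining zeros. They are coprime, and $K$ and $R$ do not depend on $m$.

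Suppose now that $\sum_l c_lE_l=c_*G_j$. The polynomials

$$
A_+=\sum_{l<a}c_lP_l,\qquad A_-=\sum_{l<a}(-1)^lc_lP_l-c_*P_j
$$

vanish on $S_+$ and $S_-$, respectively. Hence

$$A_\pm=(P_a\mp\sigma)W_\pm/D_\pm,\qquad \deg W_\pm<K.$$

Let $\oint$ denote a contour integral divided by $2\pi i$. The coefficient of $P_l$ in $A_\pm$ is $-t_l\oint A_\pm/P_{l+1}$, taken over a large circle. In this integral the term containing $\sigma$ is $O(z^{-2})$ and contributes nothing. The other term has its poles in $|z|<R$, so its contour may be moved to $|z|=R$.

Let $l\le4K$. For large $m$, the function $A_\pm/P_{l+1}$ is analytic in $|z|\le R$, and its integral over $|z|=R$ vanishes. The coefficient is therefore

$$
\mp\sigma t_l\oint_{|z|=R}\frac{W_\pm}{D_\pm P_{l+1}}.
$$

For even $l\ne j$ the coefficients in $A_+$ and $A_-$ agree. With $D=D_+D_-$ and $W=W_+D_-+W_-D_+$, we obtain

$$
\oint_{|z|=R}\frac{W}{DP_{l+1}}=0 \tag{4.2}
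$$

for at least $2K$ indices $l\le4K$.

We show that (4.2) forces $W=0$. The moments $M_k=\oint z^kW/D$ satisfy the linear recurrence whose characteristic polynomial is $D$. Hence

$$|M_k|\le C^k\max_{i<2K}|M_i|,$$

with $C$ independent of $m$. Write $1/P_{l+1}=\sum_kh_k(t_0,\dots,t_l)z^k$, where $h_k$ is the complete homogeneous symmetric polynomial, and put $y_k=t_0^kM_k$. Then (4.2) becomes

$$
\sum_{k<2K}h_k(1,t_1/t_0,\dots,t_l/t_0)\,y_k=O(t_0)\max_{k<2K}|y_k|. \tag{4.3}
$$

As $m\to\infty$, we have $t_0\to0$, and the coefficients on the left tend to

$$
h_k(1,\gamma,\dots,\gamma^l)=\prod_{s=1}^k\frac{\gamma^{l+s}-1}{\gamma^s-1}.
$$

This is a polynomial of exact degree $k$ in $\gamma^l$, so the limiting matrix is nonsingular for any $2K$ distinct indices $l$. Only finitely many sets of indices can occur. For large $m$, (4.3) thus gives $y_k=0$ for $k<2K$.

It follows that all moments vanish, and hence $W=0$. Since $D_+$ and $D_-$ are coprime, $W_\pm=0$. Then $A_\pm=0$, and all $c_l$ and $c_*$ are zero. Q.E.D.

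*Proof of Theorem 4.1.* Fix $m$ as in the lemma. We first construct a periodic sequence of steps for the quadratic $\frac12x^TBx$, using the prescribed radii $\ell_l$. Afterwards we choose $H$ so that the algorithm produces these radii. In this proof the index $l$ counts accepted steps.

We begin with two variables. Let $B=\operatorname{diag}(1,\kappa)$ and $g=u(1,\eta)^T$, with $u>0$ and $\eta\ne0$. Then

$$
q_1=-\alpha g,\qquad \alpha=\frac{1+\eta^2}{1+\kappa\eta^2},\qquad q_2=-u(1,\eta/\kappa)^T.
$$

For a fixed radius $0<\ell<u$ and large $\kappa$, the step is $q_1+t(q_2-q_1)$. Here $t$ is a smooth function of $(u,\eta,1/\kappa)$, equal to $\ell/u$ at $1/\kappa=0$. The new gradient is $R(B)g$, where

$$
R(\lambda)=(1-t)(1-\alpha\lambda)+t(1-\lambda)(1-\lambda/\kappa). \tag{4.4}
$$

Its coordinates are $u_+=(1-t)(1-\alpha)u$ and $\eta_+=-1/\eta$.

Let $(\tilde u,\tilde\eta)$ be the result of $a$ such steps, with radii $\ell_0,\dots,\ell_{a-1}$. Consider the equations

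$$
\tilde u-\sigma u=0,\qquad \tilde\eta+\eta=0. \tag{4.5}
$$

Since $a$ is odd, $\tilde\eta=-1/\eta$. At $1/\kappa=0$ we have $\tilde u=u-\sum_{l<a}\ell_l$. There (4.5) has the solution $(u_0,1)$, with Jacobian $\operatorname{diag}(1-\sigma,2)$. Hence for large $\kappa$ it has a nearby solution with $\eta=1$ and a nonsingular Jacobian.

Let $\Pi_l$ be the product of the first $l$ polynomials (4.4) along this solution. As $\kappa\to\infty$, locally uniformly in $z$,

$$
\Pi_l(u_0z)\to P_l(z),\qquad \Pi_l(\kappa-1+u_0z)\to(-1)^lP_l(z).
$$

Thus $\Pi_a=\sigma$ has simple positive roots near $u_0z$ for $z\in S_+$, and near $\kappa-1+u_0z$ for $z\in S_-$. Denote these roots by $\lambda_3,\dots,\lambda_n$. The vectors $(\Pi_l(\lambda_i))_i$ tend to $E_l$, and $(\lambda_i\Pi_j(\lambda_i)/\kappa)_i$ tends to $(-1)^jG_j$.

Fix $\kappa$ so large that the following hold.

1. For each $j<a$, the vectors $(\Pi_l(\lambda_i))_i$, $l<a$, and $(\lambda_i\Pi_j(\lambda_i))_i$ are independent.
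2. At the $l$th point, $1\le l\le a$, all radii in $[\ell_l,\gamma\ell_{l-1}]$ lie strictly between $\|q_1\|$ and $\|q_2\|$, and so does $\ell_0$ at the initial point.
3. At each point, $\|r_1\|/\|g\|>\xi$.

The first property follows from Lemma 4.2 and the second from (4.1). The third holds because the quotient equals $(\kappa-1)/(\kappa+1)$.

We now add the remaining variables. Let

$$
B=\operatorname{diag}(1,\kappa,\lambda_3,\dots,\lambda_n),\qquad Bx_0=(u,\eta u,\varepsilon,\dots,\varepsilon)^T.
$$

For small $\varepsilon$ the $a$ steps still lie strictly between $q_1$ and $q_2$, and the polynomials $\Pi_l$ depend smoothly on the data. Regard (4.5), together with $\Pi_a(\lambda_i)=\sigma$ for $3\le i\le n$, as equations in $u,\eta,\lambda_3,\dots,\lambda_n$. At $\varepsilon=0$ the polynomials do not depend on the $\lambda_i$, and the roots are simple. The Jacobian is therefore block triangular and nonsingular.

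By the implicit function theorem there is a solution for some small $\varepsilon>0$, and properties 1–3 are preserved. With $Q=\operatorname{diag}(1,-1,1,\dots,1)$, the resulting points satisfy

$$
x_{l+a}=\sigma Qx_l,\qquad l\ge0. \tag{4.6}
$$

Let $V$ be the span of the first two coordinate vectors and $x_0,\dots,x_{a-1}$. Then $QV=V$, and $V$ contains every $x_l$. For $i\ge3$, the $i$th coordinate of $x_l$ is $\varepsilon\Pi_l(\lambda_i)/\lambda_i$. Property 1 and (4.6) therefore show that $Bx_l\notin V$ for every $l$.

At $x_l$, the step of length $\ell_l$ lies in $V$, whereas $q_1$, being a nonzero multiple of $Bx_l$, does not. Hence no other point on the segment from $q_1$ to $q_2$ lies in $V$.

Finally, let $P_\perp$ be the orthogonal projector on $V^\perp$, and put

$$
H=B+MP_\perp,\qquad B_0=B,\qquad \Delta_0=\ell_0.
$$

Since $H=B$ on $V$, we have $g(x_l)=Bx_l$. For any step $p$ from $x_l$,

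$$
f(x_l+p)-f(x_l)=\varphi(p)+\tfrac12M\|P_\perp p\|^2. \tag{4.7}
$$

The step of length $\ell_l$ has $\rho=1$ and $Bs=y$. It is accepted, the matrix is unchanged, and the radius is multiplied by $\gamma$.

Now consider the trial radii $\gamma\ell_{l-1},\gamma\delta\ell_{l-1},\dots$ that exceed $\ell_l$. By properties 2 and 3, the corresponding steps are given by T.2 and lie between $q_1$ and $q_2$, so they are not in $V$. Up to scaling and reflection there are finitely many such steps. For large $M$, (4.7) is positive for all of them, and they are rejected.

Thus the algorithm follows (4.6), and $N$ is the number of iterations in one cycle. Since $B^{-1}g(x_l)=x_l$, the last assertion of the theorem also holds. Q.E.D.

## 5. Comparison with dogleg and exact steps.

In this section we show that the failure in § 4 comes from the conjugate gradient curve. We keep Step 3, but allow any $\Delta_{k+1}\ge\gamma\|p_k\|$ when $\rho_k\ge\alpha_1$. We assume:

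- A.1. $x_k\to x^*$, $g(x^*)=0$, and $g(x_k)\ne0$ for all $k$.
- A.2. $f$ is twice continuously differentiable near $x^*$, and its Hessian $H$ at $x^*$ is positive definite.
- A.3. Condition (1.2) holds along the accepted steps.
- A.4. The eigenvalues of $B_k$ lie in a compact subset of $(0,\infty)$, and $B_{k+1}-B_k\to0$.

These assumptions hold for BFGS on a strictly convex quadratic, with $B_0$ positive definite and rule (2.1), unless the minimizer is reached in finitely many steps. Indeed, Byrd and Nocedal [3, Thm. 3.2] show that if $s^Ty>0$ at each update and the numbers $\|y-Hs\|/\|s\|$ are summable, then the BFGS matrices and their inverses are bounded and $\|(B-H)s\|/\|s\|\to0$. This gives A.3 and, by the update formula, A.4. Then A.1 follows from the global convergence theorems of [8] and [10, Thm. 3.1].

**THEOREM 5.1.** *Assume A.1–A.4.*

(a) *With truncated conjugate gradient steps and $\xi_k\to0$, the convergence is superlinear if and only if $\limsup\Delta_k/\|g(x_k)\|=\infty$. This is always the case when $n\le2$.*

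(b) *With Powell's dogleg steps, or with exact solutions of (1.1), the convergence is superlinear.*

*Proof.* Put $e_k=x_k-x^*$ and $g_k=g(x_k)$. We write $\asymp$ for equality up to constant factors. All three kinds of step achieve the Cauchy decrease. Hence

$$\|p_k\|\asymp\min\{\Delta_k,\|g_k\|\},\qquad -\varphi_k(p_k)\asymp\|g_k\|\|p_k\|,$$

and Taylor's theorem gives

$$
|1-\rho_k|\le C\,\frac{\|(B_k-H)p_k\|}{\|g_k\|}+o(1). \tag{5.1}
$$

If $k$ is large and $\Delta_k/\|g_k\|$ is below a small constant, then the step is on the boundary, $\rho_k\ge\alpha_1$, and this ratio grows by a factor of at least $\sqrt\gamma$. Otherwise the next ratio is bounded below. Thus eventually $\|p_k\|\asymp\|e_k\|$, and infinitely many steps are accepted.

Let the index $j$ count the accepted steps $s_j$. By A.3 and (5.1), each of them eventually reduces $f-f(x^*)$ by a fixed factor. Hence $\|s_{j+i}\|\le C\lambda^i\|e_j\|$ for some $\lambda<1$. Since $e_j=-\sum_{i\ge0}s_{j+i}$, assumptions A.3 and A.4 give

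$$
(B_j-H)e_j=-\sum_{i\ge0}\big[(B_{j+i}-H)+(B_j-B_{j+i})\big]s_{j+i}=o(\|e_j\|). \tag{5.2}
$$

A step in the interior satisfies $B_kp_k+g_k=o(\|g_k\|)$. By (5.2) and (5.1), it has $e_k+p_k=o(\|e_k\|)$ and $\rho_k=1+o(1)$. For large $k$ it is accepted, and the next radius is so large compared with $\|g_{k+1}\|$ that the next step is also interior.

There are thus two possibilities. Either the convergence is superlinear and $\Delta_k/\|g_k\|\to\infty$, or eventually all steps are on the boundary and

$$
\Delta_k\asymp\|g_k\|,\qquad \|e_{j+1}\|\asymp\|e_j\|. \tag{5.3}
$$

This proves the equivalence in (a).

We now exclude (5.3) for the steps in (b). Call a sequence $v_j$ *matched* if $(B_j-H)v_j=o(\|e_j\|)$. Linear combinations with bounded coefficients preserve this property. By A.4 and (5.3), so do shifts of the index.

A dogleg step has the form $s_j=-a_jg_j-b_jB_j^{-1}g_j$, with bounded coefficients. By (5.2),

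$$
a_jHe_j=(1-b_j)e_j-e_{j+1}+o(\|e_j\|). \tag{5.4}
$$

On the first leg, $a_j=\|s_j\|/\|g_j\|$. On the second leg, $a_j\asymp1-b_j$. In both cases (5.3) and (5.4) show that $a_j$ is bounded away from zero.

An exact step satisfies $(B_j+\lambda_jI)s_j=-g_j$ with $0\le\lambda_j\le\|g_j\|/\|s_j\|=O(1)$, so

$$
He_{j+1}=\lambda_j(e_j-e_{j+1})+o(\|e_j\|). \tag{5.5}
$$

Starting from (5.2), and multiplying (5.4) or (5.5) by powers of $H$, we find by induction that $H^ie_j$ is matched for every $i$.

The vector $(H+\lambda I)^{-1}He_j$ is a combination of $e_j,\dots,H^{n-1}e_j$ with coefficients bounded uniformly in $\lambda\ge0$. It is therefore matched, and it differs from $(B_j+\lambda I)^{-1}g_j$ by $o(\|e_j\|)$. Hence every trial step is matched, whether it is accepted or not. By (5.1), $\rho_k\to1$, so eventually $\Delta_{k+1}\ge\gamma\Delta_k$. This contradicts (5.3) and proves (b).

For $n\le2$, a truncated conjugate gradient step on the boundary is a dogleg step, and the same argument completes the proof of (a). Q.E.D.

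Thus, with BFGS and the data of Theorem 4.1, dogleg steps and exact steps converge superlinearly or terminate, while truncated conjugate gradient steps do neither. Under A.1–A.4, three variables are the fewest for which this can happen.

Part (a) also gives a remedy that preserves the reuse of the curve. Under A.1–A.4, it is enough to raise the radius to at least a fixed $\Delta_{\min}>0$ after every step with $\rho_k\ge\alpha_1$.

The open set in Theorem 3.1 is a set of starting data for a function whose eigenvalue ratio $\kappa$ is tied to the radius factors. The data in Theorem 4.1 are chosen exactly. We do not know whether either failure can persist under all small perturbations of both the function and the starting data.
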